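\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Nl}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bl}{\underline{\beta}}
\newcommand{\bu}{\overline{\beta}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Ergodicity of Adaptive Gaussian Metropolis Samplers on a Compact
Parameter Set:\\ the Critical Tail Exponent is $n+2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under continuity assumptions, an adaptive MCMC algorithm with ergodic kernels
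and diminishing adaptation is known to be ergodic if its samples and parameters
are bounded in probability. We determine how light the tails of the target must
be for the bound on the samples to be automatic. The setting is random-walk
Metropolis on $\R^n$, with normal proposals whose covariances stay in a compact
set of positive definite matrices. Suppose that the target density is
continuous, positive and $O(\exp(-\lambda|x|^{n+2}))$, where $\lambda$ exceeds a
constant depending only on $n$ and on the smallest proposal variance. Then the
samples are bounded in probability under every adaptation rule, and every
diminishing rule is ergodic. Nothing is assumed about the gradient or the
contours of the density. The exponent $n+2$ is exact. For every $n\ge1$, every
non-degenerate interval of scales and every $\kappa\in(0,1)$, we construct a
smooth target with log-density of order $-|x|^{n+2}$, and a scale adaptation
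with learning rate $t^{-\kappa}$, whose samples go to infinity with positive
probability.
\end{abstract}

\section{Introduction}

An adaptive Markov Chain Monte Carlo (MCMC) algorithm draws $X_{t+1}$ from a
kernel $P_{\theta_t}(X_t,\cdot)$ whose parameter $\theta_t$ is learned during
the run. The standard example is a random-walk Metropolis algorithm that learns
the covariance of its normal proposal \citep{haario}. Every kernel $P_\theta$
preserves the target $\pi$, but the law of $X_t$ may still fail to converge
to~$\pi$.

\citet{rr} proved convergence under two conditions on the kernels, Containment
and Diminishing Adaptation. For ergodic kernels with continuous densities,
\citet{chotard} replaced them by two conditions on the sequences themselves:
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} the sequence $(X_t,\theta_t)_t$ is bounded in probability, that
is, its laws form a tight family;
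\item\label{B2} the distance between $\theta_{t+1}$ and $\theta_t$ tends to $0$
in probability.
\end{enumerate}
That paper leaves the verification of \ref{B1} aside. A user can enforce
\ref{B2} through the learning rates, and can keep $\theta_t$ in a compact set by
projection. The samples, however, cannot be confined without changing the
target. One may hope that light tails confine them anyway, with no more
regularity than the continuity assumed by \citet{chotard}. We ask whether this
is true, and how light the tails must be.

The known stability results for Metropolis algorithms on unbounded domains do
not answer this question. Those of \citet{am}, \citet{sv}, \citet{af} and
\citet{brr} allow much heavier tails than ours. But they need a differentiable
density whose gradient points uniformly inwards at infinity, as in \citet{jh},
and this excludes modes far out in the tails. \citet{craiu} need no such
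condition, but they require bounded jumps and stop adapting outside a compact
set. On the negative side, the closest example is the transient adaptive Gibbs
sampler of \citet[Example~3.1]{lrr}, whose target is discrete and has polynomial
tails.

We give the answer for normal proposals on $\R^n$ with
$\sigma_-^2\Id\le\theta_t\le\sigma_+^2\Id$ and a continuous positive target
density $g$. Let
\begin{equation}\label{eq:lambda}
\lambda(\pi):=\liminf_{|x|\to\infty}\frac{-\log g(x)}{|x|^{n+2}}\enspace.
\end{equation}
First, if $\lambda(\pi)\sigma_-^{n+2}$ exceeds a constant depending only on $n$,
then \ref{B1} holds for every adaptation rule, and \ref{B2} implies ergodicity
(theorem~\ref{th:erg}). Secondly, $\lambda(\pi)>0$ is not enough. Given any
$\sigma_-<\sigma_+$ and any $\kappa\in(0,1)$, there are a smooth target with
$\lambda(\pi)>0$ and a smooth function $f:\R^n\to[\sigma_-,\sigma_+]$ such that
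the rule
\begin{equation}\label{eq:rule}
\theta_t=\sigma_t^2\Id\enspace,\qquad
\sigma_{t+1}=\sigma_t+(t+1)^{-\kappa}\bigl(f(X_{t+1})-\sigma_t\bigr)
\end{equation}
sends $X_t$ to infinity with positive probability (theorem~\ref{th:escape}). The
two bounds on $-\log g$ match up to a constant factor. In particular, the bound
on the samples in \ref{B1} cannot be dropped even for a smooth target on $\R$
with density $O(e^{-c|x|^3})$, whose single scale parameter is a running average
confined to an arbitrarily short interval.

The exponent has a simple explanation. A ball of radius $R$ contains about $R^n$
locations that the proposal can tell apart. A mode there only competes with a
direct jump to the centre if its volume is at least $e^{-CR^2}$, so each
location can host about $R^2$ modes of essentially different volumes. An
adaptive chain can be led through a positive fraction of these $R^{n+2}$ modes,
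losing a constant factor of density at each one, and it cannot do better.

The proof of the upper bound uses the semigroup property of the normal law to
control all states and all covariances by one increasing sequence. The
counterexample shares with that of \citet{lrr} the idea of choosing, at each
state, the kernel that favours the next state of a path. The work lies in doing
this with the scale alone, and in folding a path of $R^{n+2}$ states into a ball
of radius $R$. The function $f$ is built for the purpose, so the example does
not show that a particular published algorithm fails. It also does not cover
$\kappa=1$.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} proves the
estimates behind both bounds and ends with the two theorems.
Section~\ref{sec:appli} applies the first theorem to projected algorithms, and
shows that its sure bound on $\theta_t$ cannot be weakened to a bound in
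probability. A standard lemma on drift inequalities is proved in the appendix.

\section{Setting and Notations}\label{sec:setting}

\subsection{Notations}

We write $|x|$ for the Euclidean norm on $\R^n$, $e_1,\dots,e_n$ for the
canonical basis, $B(x,r)$ for a closed ball and $\vol$ for the Lebesgue measure.
Symmetric matrices are ordered as quadratic forms, and $\Nl(x,\theta)$ is the
normal law with mean $x$ and covariance $\theta$. The letters $c$ and $C$ denote
positive constants that may change from line to line. They may depend on the
fixed data, such as the dimension or the target, but not on running variables.
We write $u\asymp v$ when $cv\le u\le Cv$.

\subsection{Setting}

Throughout, the target $\pi$ has a continuous and positive density $g$ on
$\R^n$, with $n\ge1$. For a positive definite matrix $\theta$, the Metropolis
kernel $P_\theta(x,\cdot)$ draws a candidate $y$ from
$Q_\theta(x,\cdot):=\Nl(x,\theta)$. It moves to $y$ with probability
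$\alpha(x,y):=\min(1,g(y)/g(x))$ and otherwise stays at $x$.

As in \citet{chotard}, an \textit{adaptive Metropolis algorithm} is a Markov
chain $(X_t,\theta_t,\psi_t)_{t\ge0}$ with a deterministic initial condition and
natural filtration $(\F_t)_t$, such that
\[
\Pr(X_{t+1}\in\cdot\mid\F_t)=P_{\theta_t}(X_t,\cdot)\enspace.
\]
The auxiliary variable $\psi_t$ is arbitrary and may store the time and the
whole past. The algorithm is \textit{ergodic} if, from every initial condition,
the law of $X_t$ converges to $\pi$ in total variation.

\section{Main Results}\label{sec:main}

\subsection{Conditions}

For $R>0$ let $w_R(z):=\exp(-\max(|z|-2R,0)^2)$. Fix a constant $C_n$, depending
only on $n$, such that
\begin{equation}\label{eq:Cn}
\int w_R(z)\,(2|z|^2+R^2)\,dz\le C_nR^{n+2}\qquad\text{for all }R\ge1\enspace,
\end{equation}
and let $\lambda_n:=800\,C_n$. Given $0<\sigma_-\le\sigma_+<\infty$, we consider
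two conditions:
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} $\sigma_-^2\Id\le\theta_t\le\sigma_+^2\Id$ for all $t$;
\item\label{D2} $\lambda(\pi)\,\sigma_-^{n+2}>\lambda_n$, where the value
$\lambda(\pi)=\infty$ is allowed.
\end{enumerate}

We will use \citet[Corollary~3]{chotard}. It states that an adaptive
Metropolis--Hastings algorithm satisfying \ref{B1} and \ref{B2} is ergodic,
provided that each $P_\theta$ is ergodic, that $g$ and the proposal density
$q_\theta(x,y)$ are continuous, and that $\sup_xq_\theta(x,y)$ is locally
bounded in $(\theta,y)$. These provisos hold in our setting. In particular
$P_\theta$ is a $\pi$-irreducible aperiodic Metropolis kernel, so it converges
to $\pi$ from every starting point \citep{tierney}.

\subsection{Estimates on Sublevel Sets}\label{sub:level}

In this subsection and the next, we assume \ref{D2} with $\sigma_-=1$. Let
\[
U:=\log(\max g)-\log g\ge0\enspace,\qquad
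F_\theta(x,k):=Q_\theta(x,\{U\le k\})\quad(k\ge1)\enspace.
\]
The set $\{U\le1\}$ is bounded and has positive volume. Since
$|x-y|^2\le2|x|^2+2|y|^2$, for all $x$ and all $\theta\ge\Id$,
\begin{equation}\label{eq:Flow}
F_\theta(x,1)\ge c\,(\det\theta)^{-1/2}e^{-|x|^2}\enspace,\qquad
F_{\Id/2}(x,1)\ge c\,e^{-2|x|^2}\enspace.
\end{equation}
A Metropolis chain is pushed towards larger values of $U$ when $F_\theta(x,k)$
grows quickly with $k$. We show that few values of $k$ allow this, even if $x$
and $\theta$ are chosen anew for each $k$. The point of the next lemma is that
its right-hand side depends on neither $x$ nor $\theta$.

\begin{lemma}\label{lem:jensen}
Let $S\subset S'\subset B(0,R)$ be Borel sets of positive volume. For all
$x\in B(0,R)$ and all $\theta\ge\Id$,
\[
\log\frac{Q_\theta(x,S')}{Q_\theta(x,S)}\le
\int w_R(z)\log\frac{Q_{\Id/2}(z,S')}{Q_{\Id/2}(z,S)}\,dz\enspace.
\]
\end{lemma}

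\begin{proof}
Draw $Z\sim\Nl(x,\theta-\Id/2)$ and then $Y\sim\Nl(Z,\Id/2)$, so that
$Y\sim Q_\theta(x,\cdot)$. Let $\mu$ be the law of $Z$ given $Y\in S'$. Then
\[
\frac{Q_\theta(x,S)}{Q_\theta(x,S')}
=\int\frac{Q_{\Id/2}(z,S)}{Q_{\Id/2}(z,S')}\,\mu(dz)\enspace.
\]
By Jensen's inequality, the claim holds with $\mu(dz)$ in place of $w_R(z)\,dz$.
As the logarithm in the claim is non-negative, it suffices to show that $\mu$
has a density bounded by $w_R$.

Given $Y=y\in S'$, the variable $Z$ is normal with mean
$\bar z=y+\frac12\theta^{-1}(x-y)$ and covariance
$\frac12\Id-\frac14\theta^{-1}$. We have $|\bar z|\le2R$, and the covariance
lies between $\Id/4$ and $\Id/2$. The lower bound makes the maximum of the
conditional density at most $1$. By the upper bound, this density is therefore
at most $e^{-|z-\bar z|^2}\le w_R(z)$. Averaging over $y$ ends the proof.
\end{proof}

For integers $k\ge1$, define
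\[
\Delta_k:=\sup\left\{\log\frac{F_\theta(x,k+1)}{F_\theta(x,k)}\;:\;
\theta\ge\Id,\ U(x)\le2k\right\},\qquad
\Phi_k:=\sum_{1\le i<k}\Delta_i\enspace.
\]

\begin{lemma}\label{lem:Phi}
For all $k\ge1$, $\Phi_k\le k/100+C$.
\end{lemma}

\begin{proof}
Choose $R_j$ such that $\{U\le2^{j+2}\}\subset B(0,R_j)$. By \ref{D2} we can
take $R_j^{n+2}=2^{j+2}/\lambda_n$ for large $j$. For $2^j\le k<2^{j+1}$, bound
$\Delta_k$ by lemma~\ref{lem:jensen} with $R=R_j$. These bounds telescope, and
\eqref{eq:Flow} gives
\[
\sum_{2^j\le k<2^{j+1}}\Delta_k
\le\int w_{R_j}(z)\log\frac1{F_{\Id/2}(z,1)}\,dz
\le\int w_{R_j}(z)\,(2|z|^2+C)\,dz\enspace.
\]
This is finite for all $j$. By \eqref{eq:Cn} it is at most
$C_nR_j^{n+2}=2^j/200$ for large $j$. Now sum over $j\le\log_2k$.
\end{proof}

\subsection{Containment}

The usual drift function is a negative power of $g$ \citep{jh}. We replace it by
a step function of $U$ that grows only at selected integers. They are selected
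as in the rising sun lemma of F.~Riesz.

\begin{proposition}\label{prop:drift}
Assume \ref{D2} with $\sigma_-=1$. There are a function $V\ge1$ with
$ce^{0.088\,U}\le V\le Ce^{U/10}$ and a compact set $\mathcal K$ such that, for
all $\Id\le\theta\le\sigma_+^2\Id$,
\[
P_\theta V\le V-cV^{4/5}\ \text{ outside }\mathcal K\enspace,\qquad
P_\theta V\le C\ \text{ on }\mathcal K\enspace.
\]
\end{proposition}

\begin{proof}
Call $k\ge1$ \textit{good} if $\Phi_i-\Phi_k\le(i-k)/2$ for all $i\ge k$, and
let $\nu_k$ be the number of good integers in $[1,k)$. Let
$\chi_k:=\min_{i\ge k}(i/2-\Phi_i)$. By lemma~\ref{lem:Phi} this minimum exists
and $\chi_k\ge0.49k-C$. If $k$ is not good then $\chi_{k+1}=\chi_k$. If $k$ is
good then $\chi_k=k/2-\Phi_k$, so $\chi_{k+1}\le\chi_k+1/2$. Hence
\begin{equation}\label{eq:nu}
\nu_k\ge0.98k-C\enspace,\qquad \nu_k/10-\Phi_k\ge0.088k-C\enspace.
\end{equation}
Let $v_k:=\exp(\nu_k/10-\Phi_k)$ if $k$ is good and $v_k:=0$ otherwise, and set
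\[
V(x):=1+\sum_{k\ge1}v_k\ind_{\{U(x)>k\}}\enspace.
\]
Fix $x$ and $\theta$, and write $m:=\lceil U(x)\rceil$ and $F(k):=F_\theta(x,k)$.
The upper bound on $V$ follows from $v_k\le e^{k/10}$. For large $m$, the last
good $k<m$ has $v_k\ge\exp((\nu_m-1)/10-\Phi_m)$, and \eqref{eq:nu} gives the
lower bound.

Suppose that $m$ is large. Candidates that decrease $U$ are accepted, so
\begin{equation}\label{eq:updown}
P_\theta V(x)-V(x)=\sum_{k\ge m}v_kP_\theta(x,\{U>k\})-\sum_{k<m}v_kF(k)\enspace.
\end{equation}
By the definition of $\Delta_k$, the sequence $F(k)e^{-\Phi_k}$ is
non-increasing for $k\ge m/2$. Let $W:=F(m)\exp(\nu_m/10-\Phi_m)$.

A candidate in $\{i<U\le i+1\}$, with $i\ge m$, is accepted with probability at
most $e^{m-i}$. For a good $k\ge m$ we therefore have
\begin{align*}
P_\theta(x,\{U>k\})&\le\sum_{i\ge k}e^{m-i}F(i+1)
\le F(m)e^{\Phi_k-\Phi_m}\sum_{i\ge k}e^{m-i}e^{(i+1-k)/2}\\
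&\le4.2\,F(m)\,e^{\Phi_k-\Phi_m}e^{m-k}\enspace.
\end{align*}
Since $\nu_k\le\nu_m+k-m$, the first sum in \eqref{eq:updown} is at most
$4.2\,W/(1-e^{-0.9})<8W$.

In the second sum, keep only the good $k$ in $[m/2,m)$. If there are $N_m$ of
them, the sum is at least $W\sum_{l=1}^{N_m}e^{-l/10}$. By \eqref{eq:nu},
$N_m\to\infty$, and $\sum_{l\ge1}e^{-l/10}>9.5$. So the second sum is at least
$9W$ once $m$ exceeds some integer $m_1$, which depends on neither $x$ nor
$\theta$.

For $m>m_1$, we use \eqref{eq:Flow}, \eqref{eq:nu} and
$|x|^2\le Cm^{2/(n+2)}=o(m)$ to obtain
\[
P_\theta V(x)-V(x)\le-W\le-ce^{0.08m}\le-cV(x)^{4/5}\enspace.
\]
On $\mathcal K:=\{U\le m_1\}$ we have
$P_\theta V(x)\le V(x)+\sup_ye^{m_1-U(y)}V(y)\le C$.
\end{proof}

\subsection{Tracks}

We turn to the counterexample. Fix $0<\sigma_-<\sigma_+$ and let
\[
\bl:=\frac1{2\sigma_+^2}<\bu:=\frac1{2\sigma_-^2}\enspace,\qquad
\phi(i):=6\log(1+i)\enspace.
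\]
The function $\phi$ is increasing and subadditive. This subsection is
deterministic.

A \textit{site} is a pair $(x,\ell)$ made of a position $x\in\R^n$ and an
\textit{altitude} $\ell\in\R$. It stands for a mode of volume $e^\ell$ located
at $x$. A \textit{track} with $N$ steps is a sequence of sites
$(x_k,\ell_k)_{0\le k\le N}$ together with controls
$\beta_0,\dots,\beta_{N-1}\in\{\bl,\bu\}$. Its \textit{rates} and
\textit{margins} are
\[
\rho_k:=\ell_{k+1}-\beta_k|x_{k+1}-x_k|^2\enspace,\qquad
M(j,k):=\rho_k-\ell_j+\beta_k|x_k-x_j|^2\enspace,
\]
with the convention $\rho_N:=\ell_N$ and $\beta_N:=\bl$ at the last site. For
$k<N$, the margin is the logarithm of the odds of proposing site $k+1$ rather
than site $j$, from site $k$ and with variance $1/(2\beta_k)$. The track is
\textit{valid} if
\begin{equation}\label{eq:valid}
M(0,0)\ge0\quad\text{and}\quad M(j,k)\ge\phi(k-j)\ \text{ for all }j<k\enspace.
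\end{equation}
Validity is preserved by isometries of the positions and by shifts of the
altitudes. It is also preserved by \textit{dilation} by $\eta\ge1$, which
multiplies positions by $\eta$, and altitudes and margins by $\eta^2$.

Two tracks can be concatenated when the last site of the first is the first site
of the second. The common site takes its control from the second track.

\begin{lemma}\label{lem:join}
\begin{enumerate}[label=(\roman*)]
\item Concatenate two valid tracks at index $m$. The inequalities
\eqref{eq:valid} hold, except perhaps for pairs $j<m\le k$ with
$\langle x_k-x_m,x_m-x_j\rangle<0$.
\item Concatenate three valid tracks $\mathcal A,\mathcal C,\mathcal B$, in this
order, into a track with $N$ steps. Suppose that $\mathcal C$ goes from position
$u$ to position $v$ within the segment $[u,v]$. Suppose also that
$\langle x_j-u,v-u\rangle\le0$ on $\mathcal A$, that
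$\langle x_k-v,v-u\rangle\ge0$ on $\mathcal B$, and that
\begin{equation}\label{eq:gap}
\min_{k\in\mathcal B}\rho_k-\max_{j\in\mathcal A}\ell_j+\bl|v-u|^2\ge\phi(N)\enspace.
\end{equation}
Then the concatenation is valid.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Only the pairs $j<m\le k$ need checking. For these,
\[
M(j,k)=M(m,k)+\bigl(\ell_m-\ell_j+\beta_k|x_m-x_j|^2\bigr)
+2\beta_k\langle x_k-x_m,x_m-x_j\rangle\enspace.
\]
The first term is a margin of the second track, so it is at least $\phi(k-m)$,
also when $k=m$. The second term is at least $\phi(m-j)$, by the convention at
the last site of the first track and $\beta_k\ge\bl$. Subadditivity of $\phi$
concludes.

(ii) By (i), the concatenation of $\mathcal A$ and $\mathcal C$ is valid. When
$\mathcal B$ is appended, (i) leaves only pairs with $j\in\mathcal A$ and
$k\in\mathcal B$. For these $|x_k-x_j|\ge|v-u|$, so \eqref{eq:gap} gives
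$M(j,k)\ge\phi(N)$.
\end{proof}

Gaining altitude is easy. The one-step track from $(x,\ell)$ to $(x,\ell+G)$,
called a \textit{lift}, is valid when $G\ge\phi(1)$. Losing altitude is where
adaptation is needed, and the next lemma is the only place that uses $\bl<\bu$.

\begin{lemma}\label{lem:link}
For some $D>0$ there is a valid track from $(0,0)$ to $(De_1,-1)$ whose
positions lie on the segment $[0,De_1]$.
\end{lemma}

\begin{proof}
Choose $\bl<a_1<a_2<\bu$ and integers $m>m_0>a_2/\bl$. Move along $e_1$ with
successive step lengths
\[
1,2,\dots,m,\ m-1,m-2,\dots,m_0\enspace.
\]
During the first $m$ steps, use the control $\bl$ and let the altitude rise with
slope $a_1$ per unit of length. Afterwards, use the control $\bu$ and let the
altitude fall with slope $a_2$. The total change of altitude is
$(a_1-a_2)m^2/2+O(m)$. Fix $m$ so large that it is negative.

Consider $j<k$ or $j=k=0$. Let $y:=|x_k-x_j|$, and let $d$ be the length of the
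step that leaves site $k$. If $k<m$, then $y\ge d-1$ and
\[
M(j,k)=(y+d)\bigl(a_1+\bl(y-d)\bigr)>0\enspace.
\]
If $k\ge m$, then $\ell_j\le\ell_k+a_2y$. When $k$ is not the last site, we have
$y\ge d+1$ and
\[
M(j,k)\ge(y+d)\bigl(\bu(y-d)-a_2\bigr)>0\enspace.
\]
At the last site, $y\ge m_0$ and $M(j,k)\ge y(\bl y-a_2)>0$.

There are finitely many margins, so after a large dilation the track is valid
and loses at least $1$ in altitude. Finally, raise all sites but the first by a
common amount so that the loss is exactly $1$. This decreases no margin.
\end{proof}

Fix such a track and call it a \textit{link}. Let $J$ be its number of steps,
and let $\Gamma$ bound the absolute values of its altitudes and rates. A
\textit{ramp} consists of $h$ links placed end to end in one direction, possibly
dilated by $\eta\ge1$. It is valid by lemma~\ref{lem:join}(i). It has $hJ$ steps
and length $hD\eta$, and it loses $h\eta^2$ in altitude. Its altitudes and rates
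are within $\Gamma\eta^2$ of the interval between its first and last altitudes.

A \textit{brick} with sides $r=(r_1,\dots,r_n)$ and integer height $H\ge1$ is a
valid track from $(0,0)$ to $(r,H)$, with positions in $\prod_a[0,r_a]$, and
with altitudes and rates in $[-\Gamma,H+\Gamma]$. We build long bricks by the
ternary folding of Peano's curve. As in the construction of \citet{osgood}, the
copies are separated by gaps of summable relative size. This is what avoids a
logarithmic loss.

\begin{lemma}\label{lem:brick}
There is $C_0$ such that, for each $i\ge1$, some brick has sides at most
$C_09^i$, height at most $C_081^i$, and between $9^{(n+2)i}$ and
$C_09^{(n+2)i}$ steps.
\end{lemma}

\begin{proof}
We use two operations on a brick with sides $r$, height $H$ and $N$ steps.

\textit{Tripling along $e_a$.} Concatenate three copies of the brick, separated
by two undilated ramps of $H$ links in the direction $e_a$. The middle copy is
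reflected in every coordinate other than $a$. Each copy then starts at altitude
$0$. The height and the sides other than $r_a$ are unchanged, while
\[
r_a'=3r_a+2DH\enspace,\qquad N'=3N+2JH\enspace.
\]
By two applications of lemma~\ref{lem:join}(ii), the result is a brick if
\begin{equation}\label{eq:hor}
\bl D^2H^2-H-2\Gamma\ge\phi(N')\enspace.
\end{equation}

\textit{Vertical tripling with integer gap $G$.} Concatenate three copies,
separated by two lifts of size $G$. The middle copy is reflected by
$x\mapsto r-x$. The sides are unchanged, $H'=3H+2G$ and $N'=3N+2$. By
lemma~\ref{lem:join}(ii) with $u=v$, the result is a brick if
\begin{equation}\label{eq:ver}
G-2\Gamma\ge\phi(N')\enspace.
\end{equation}

Let $A$ be a large integer. Start from a lift of size $A$, which is a brick with
$r=0$, and perform stages $s=0,\dots,4i-1$. If $s<i$, stage $s$ begins with two
triplings along each of the $n$ axes. Every stage ends with one vertical
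tripling with gap $A(s+1)$.

Let $H_s$, $N_s$ and $r^{(s)}$ be the height, the number of steps and the common
side length before stage $s$. From $H_{s+1}=3H_s+2A(s+1)$ we get
\[
H_s=A\left(\tfrac52\,3^s-s-\tfrac32\right)\in[A3^s,\,3A3^s]\enspace.
\]
For $s<i$,
\[
r^{(s+1)}\le9\bigl(r^{(s)}+DH_s\bigr)\enspace,\qquad
3\cdot9^nN_s\le N_{s+1}\le3\cdot9^n(N_s+JH_s)+2\enspace.
\]
For $s\ge i$ the sides do not change and $N_{s+1}+1=3(N_s+1)$. Since
$\sum_sH_s9^{-s}\le CA$, it follows that
\[
r^{(s)}\le CA\,9^{\min(s,i)}\enspace,\qquad
3^s9^{n\min(s,i)}\le N_s\le CA\,3^s9^{n\min(s,i)}\enspace,
\]
with $C$ independent of $A$, $i$ and $s$.

Every track built during stage $s$ thus has $\phi(N')\le C(\log A+s+1)$. If
$\bl D^2A\ge2$, the left-hand sides of \eqref{eq:hor} and \eqref{eq:ver} are at
least $A(s+1)-2\Gamma$. Hence one large value of $A$ makes both conditions hold
for all $i$ and $s$. The bounds at $s=4i$ prove the lemma.
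\end{proof}

\begin{proposition}\label{prop:track}
Let $0<\epsilon\le1/20$. There are an infinite track satisfying
\eqref{eq:valid}, a partition of its indices into consecutive blocks
$I_0,I_1,\dots$, and numbers $L_b=(1+\epsilon)^bL_0$, such that for all $b\ge2$
and $k\in I_b$:
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} $k\asymp\#I_b\asymp L_b^{(n+2)/2}$ and
$9L_b\le\bl|x_k|^2\le CL_b$;
\item\label{T2} $\ell_k$ and $\rho_k$ lie in
$[-(1+2\epsilon)L_b,\,-(1-2\epsilon)L_b]$;
\item\label{T3} $\bl|x_k-x_j|^2\ge9L_b$ for all $j\in I_0\cup\dots\cup I_{b-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an integer $h\ge2\Gamma$ with $\bl D^2h\epsilon\ge10$, and let $L_0$ be
large. Start at the site $(0,-L_0)$. Block $b$ starts at altitude $-L_b$. It
begins with a translate of the brick of lemma~\ref{lem:brick}, for the largest
$i$ such that $C_081^i\le\epsilon L_b$. Let $H\le\epsilon L_b$ be the height of
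this brick. The block continues with a ramp of $h$ links in the direction $e_1$,
dilated by $\eta_b$, where $h\eta_b^2=H+\epsilon L_b$. For large $L_0$ we have
$\eta_b\ge1$. The last site of the ramp has altitude $-L_{b+1}$ and is assigned
to block $b+1$.

Since $\Gamma\le\Gamma\eta_b^2\le\epsilon L_b$, property \ref{T2} holds for all
$b\ge0$. The length $D_b:=hD\eta_b$ of the ramp satisfies
$10L_b\le\bl D_b^2\le CL_b$. The ramp of block $b-1$ separates $I_b$ from
$I_0\cup\dots\cup I_{b-2}$ in the first coordinate, and $10L_{b-1}\ge9L_b$. This
gives \ref{T3} and, as $x_0=0$, the lower bound on $|x_k|$. The rest of \ref{T1}
follows from $81^i\asymp L_b$ by summing geometric series, with constants that
do not depend on $L_0$.

Validity follows by induction from lemma~\ref{lem:join}(ii). Take for
$\mathcal A$ the track up to the end of the brick of block $b$, for $\mathcal C$
the following ramp, and for $\mathcal B$ the next brick. All altitudes are
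negative, so the left-hand side of \eqref{eq:gap} is at least $-2L_b+10L_b$. The
right-hand side is $O(\log L_b)$, so \eqref{eq:gap} holds for all $b$ if $L_0$
is large.
\end{proof}

\subsection{Following a Track with Diminishing Adaptation}\label{sub:target}

Given $\kappa\in(0,1)$, choose $0<\epsilon\le1/20$ such that
\begin{equation}\label{eq:eps}
\kappa(1+5\epsilon)<1-4\epsilon\enspace,
\end{equation}
and take the track of proposition~\ref{prop:track}. Write $L(k):=L_b$ for
$k\in I_b$. By \ref{T1}, $L(k)\asymp k^{2/(n+2)}$. We will use repeatedly that
$\log k=o(L(k))$ and $L(k)=o(k)$.

For all $k$ from some large $k_1$ on, choose a closed ball $B_k$ and a strictly
larger concentric ball $B_k'$, such that the $B_k'$ are pairwise disjoint and
\[
\vol(B_k)=e^{\ell_k}\enspace,\qquad \vol(B_k'\setminus B_k)\le e^{-k}\enspace,
\qquad B_k'\subset B(x_k,1/k)\enspace.
\]
They can be chosen one after the other. By \ref{T2}, $B_k'$ can have radius at
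most $k^{-4}$. By \ref{T3} and \ref{T1}, an earlier ball $B_j'$ that meets
$B(x_k,1/k)$ has $j\ge ck$. So, on a segment of length $1/k$ centred at $x_k$,
the earlier balls rule out a set of centres of length only $O(k^{-3})$.

Let $\varphi_k$ be a $C^\infty$ function with
$\ind_{B_k}\le\varphi_k\le\ind_{B_k'}$, and let
$g_0(y):=\exp(-a_0(1+|y|^2)^{(n+2)/2})$. By \ref{T1} we can fix $a_0$ so large
that, for all $k\ge k_1$,
\begin{equation}\label{eq:g0}
g_0(y)\le e^{-2k}\quad\text{whenever }|y|\ge|x_k|/4\enspace.
\end{equation}
Let $f_k:=(2\beta_k)^{-1/2}\in\{\sigma_-,\sigma_+\}$, and define
\begin{equation}\label{eq:target}
g\propto g_0+\sum_{k\ge k_1}e^{-k}\varphi_k\enspace,\qquad
f:=\sigma_-+\sum_{k\ge k_1}(f_k-\sigma_-)\varphi_k\enspace.
\end{equation}
The sums are locally finite, so $g$ and $f$ are $C^\infty$. The function $f$
takes values in $[\sigma_-,\sigma_+]$ and equals $f_k$ on $B_k$. Since
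$k\asymp|y|^{n+2}$ for $y\in B_k'$, we have $-\log g(y)\asymp|y|^{n+2}$ for
large $|y|$.

From $x\in B_k$, call a candidate $y$ \textit{short} if $\bl|y-x|^2\le4L(k)$.
Call an exit from $B_k$ \textit{regular} if it is a move to a short candidate in
some $B_j$ with $j\ne k$.

\begin{lemma}\label{lem:step}
Let $k$ be large, $L:=L(k)$, $x\in B_k$ and $\sigma\in[\sigma_-,\sigma_+]$. In
one step of $P_{\sigma^2\Id}$ from $x$:
\begin{enumerate}[label=(\alph*)]
\item an irregular exit has probability at most $e^{-2L}$;
\item an exit has probability at most $e^{-(1-3\epsilon)L}$;
\item if $|\sigma-f_k|\le1/k$, then the probability $p$ of moving to $B_{k+1}$
is at least $ce^{-(1+2\epsilon)L}$, and for each $i\ge1$ a regular exit to
$B_{k-i}$ has probability at most $4(1+i)^{-6}p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k\in I_b$. As $\bl\sigma^2\le1/2$, the candidate is short except with
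probability at most $Ce^{-3L}$. By \ref{T1}, a short candidate $y$ has
$|y|\ge|x_k|/4$. By \ref{T3}, it can lie in $B_j'$ only if $j$ belongs to a
block of index at least $b-1$, and then $j\ge ck$.

By \eqref{eq:g0}, a short candidate outside all the $B_j'$ is accepted with
probability at most $e^{-k}$. The proposal density is bounded, so an irregular
exit has probability at most
\[
Ce^{-3L}+e^{-k}+C\sum_{j\ge ck}e^{-j}\le e^{-2L}\enspace.
\]
By \ref{T2}, a regular exit has probability at most
$C\sum_{b'\ge b-1}\#I_{b'}\,e^{-(1-2\epsilon)L_{b'}}$. This gives (b), because
$(1-2\epsilon)/(1+\epsilon)>1-3\epsilon$.

Now let $|\sigma-f_k|\le1/k$. Uniformly over $j$ and over short $y\in B_j$,
\[
\frac{|y-x|^2}{2\sigma^2}=\beta_k|x_j-x_k|^2+O(L/k)\enspace,
\]
and $L/k\to0$. Since $\bl|x_{k+1}-x_k|^2\le\ell_{k+1}-\rho_k\le2L$, all
candidates in $B_{k+1}$ are short. They are accepted with probability at least
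$e^{-k-1}/(e^{-k}+e^{-2k})$. Let $z_\sigma$ be the maximum of the proposal
density. Then $p\ge z_\sigma e^{\rho_k-1-o(1)}$, and \ref{T2} gives the lower
bound on $p$. For $j=k-i$, a regular exit to $B_j$ has probability at most
\[
z_\sigma e^{\ell_j-\beta_k|x_j-x_k|^2+o(1)}
=z_\sigma e^{\rho_k-M(j,k)+o(1)}\le e^{1+o(1)}(1+i)^{-6}p\enspace,
\]
by \eqref{eq:valid}. As $e<4$, this proves (c).
\end{proof}

Run the algorithm \eqref{eq:rule} with the functions \eqref{eq:target}. The
chain waits so long in each ball that the scale has time to settle. Call a
sojourn in $B_k$ \textit{successful} if it ends by a regular exit, after more
than $w_k:=\lceil e^{(1-4\epsilon)L(k)}\rceil$ and at most
$e^{(1+3\epsilon)L(k)}$ steps.

\begin{lemma}\label{lem:sojourn}
Let $k$ be large and let $\tau$ be a stopping time. On the event
$\{X_\tau\in B_k,\ \tau\le e^{(1+5\epsilon)L(k)}\}$ and conditionally on
$\F_\tau$, the sojourn that starts at $\tau$ is unsuccessful with probability at
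most $k^{-2}$. For each $i\ge1$, it is successful and ends in $B_{k-i}$ with
probability at most $4(1+i)^{-6}$.
\end{lemma}

\begin{proof}
Write $L:=L(k)$. By lemma~\ref{lem:step}(b), an exit during the first $w_k$
steps has probability at most $2e^{-\epsilon L}$. If there is none, then from
time $\tau+w_k$ until the exit, \eqref{eq:rule} and \eqref{eq:eps} give
\[
|\sigma_t-f_k|\le\sigma_+\exp\bigl(-w_k(\tau+w_k)^{-\kappa}\bigr)\le1/k\enspace.
\]
So lemma~\ref{lem:step}(c) applies to each of these later steps. At each of
them, the conditional probability of a regular exit to $B_{k-i}$ is at most
$4(1+i)^{-6}$ times that of an exit. Summing over the exit time proves the
second claim. In the same way, lemma~\ref{lem:step}(a) shows that an irregular
exit at one of these steps has total probability at most $Ce^{-(1-2\epsilon)L}$.
Finally, the sojourn lasts more than $e^{(1+3\epsilon)L}$ steps with probability
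at most $\exp(-ce^{\epsilon L})$. The three failure probabilities add up to less
than $k^{-2}$.
\end{proof}

\subsection{Ergodicity and the Critical Exponent}

\begin{theorem}\label{th:erg}
Consider an adaptive Metropolis algorithm with normal proposals and a continuous
positive target density $g$, for which \ref{D1} and \ref{D2} hold. Then, from
every initial condition,
\[
\sup_{t\ge0}\E\bigl(g(X_t)^{-1/15}\bigr)<\infty\enspace,
\]
and \ref{B1} holds. If \ref{B2} also holds, the algorithm is ergodic.
\end{theorem}

\begin{proof}
Replacing $X_t$ by $X_t/\sigma_-$ multiplies $\lambda(\pi)$ by
$\sigma_-^{n+2}$, so we may assume that $\sigma_-=1$. By
proposition~\ref{prop:drift}, lemma~\ref{lem:tail} of the appendix applies to
$V(X_t)$ and the events $\{X_t\in\mathcal K\}$. Hence
$\sup_t\E(V(X_t)^q)<\infty$ for $0<q<4/5$. The lower bound on $V$ gives
$g^{-1/15}\le CV^{0.76}$, and the moment bound follows. As $g$ tends to $0$ at
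infinity, this bound and \ref{D1} give \ref{B1}. Ergodicity under \ref{B2} then
follows from \citet[Corollary~3]{chotard}.
\end{proof}

\begin{theorem}\label{th:escape}
Let $n\ge1$, $0<\sigma_-<\sigma_+$ and $\kappa\in(0,1)$. There are a positive
$C^\infty$ density $g$, with $-\log g(x)\asymp|x|^{n+2}$ for large $|x|$, and a
$C^\infty$ function $f:\R^n\to[\sigma_-,\sigma_+]$, with the following property.
From every $X_0\in\R^n$ and $\sigma_0\in[\sigma_-,\sigma_+]$, the algorithm
\eqref{eq:rule} satisfies \ref{D1} and \ref{B2}, but
\[
\Pr(|X_t|\to\infty)>0\enspace.
\]
This probability is arbitrarily close to $1$ for suitable $X_0$. In particular
\ref{B1} fails and the algorithm is not ergodic.
\end{theorem}

\begin{proof}
Take $g$ and $f$ from \eqref{eq:target}. Each $\sigma_{t+1}$ is a convex
combination of $\sigma_t$ and $f(X_{t+1})$, and
$|\sigma_{t+1}-\sigma_t|\le\sigma_+(t+1)^{-\kappa}$. So \ref{D1} and \ref{B2}
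hold. From any initial condition, $X_1$ lies in any given ball $B_{k_0}$ with
positive probability. It therefore suffices to show the following: if the chain
is in $B_{k_0}$ at a time $\tau_0\in\{0,1\}$, then $|X_t|\to\infty$ with
conditional probability at least $1-C/k_0$.

Let $k_0$ be large and $K_0:=k_0$. As long as the sojourns are successful, let
$\tau_m$ be the starting time of sojourn $m$ and $K_m$ the index of its ball.
Call sojourn $m$ \textit{admissible} if all earlier sojourns are admissible and
successful, and
\begin{equation}\label{eq:adm}
K_m\ge(k_0+m)/2\enspace,\qquad\tau_m\le e^{(1+5\epsilon)L(K_m)}\enspace.
\end{equation}
Sojourn $0$ is admissible. By lemma~\ref{lem:sojourn}, the probability that some
admissible sojourn is unsuccessful is at most $\sum_m4(k_0+m)^{-2}\le C/k_0$.

Let $\xi_{m+1}:=\min(K_{m+1}-K_m,1)$ if sojourn $m$ is admissible and
successful, and $\xi_{m+1}:=1$ otherwise. This variable is never $0$. By
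lemma~\ref{lem:sojourn}, given the history before sojourn $m$, it equals $-i$
with probability at most $4(1+i)^{-6}$. Its conditional mean is therefore at
least $1-4\sum_{i\ge1}(1+i)^{-5}>3/4$, and its conditional second moment is at
most $2$. Let $S_m$ be the martingale obtained from $\xi_1+\dots+\xi_m$ by
subtracting the conditional means.

By \ref{T1}, we can fix $0<\delta\le1/4$ such that, for large $k$,
\begin{equation}\label{eq:delta}
k'\ge(1-4\delta)k\quad\Longrightarrow\quad L(k)\le(1+\epsilon)L(k')\enspace.
\end{equation}
The H\'ajek--R\'enyi inequality for martingales \citep{chow} gives
\[
\Pr\bigl(\exists m:\ |S_m|>\delta(k_0+m)\bigr)
\le\sum_{m\ge1}\frac{\E\bigl((S_m-S_{m-1})^2\bigr)}{\delta^2(k_0+m)^2}
\le\frac C{k_0}\enspace.
\]

Suppose that neither of these two bad events occurs. We show by induction that
every sojourn is admissible. If those before $m$ are, then they are successful,
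and for all $i\le m$,
\[
K_m-K_i\ge\tfrac34(m-i)-\delta(2k_0+m+i)\ge\tfrac12(m-i)-2\delta(k_0+i)\enspace.
\]
Taking $i=0$ gives the first part of \eqref{eq:adm}. Since $k_0+i\le2K_i$, we
also get $K_m\ge(1-4\delta)K_i$. So $L(K_i)\le(1+\epsilon)L(K_m)$ by
\eqref{eq:delta}. Adding the lengths of the successful sojourns, and using
$m\le2K_m$, we obtain
\[
\tau_m\le1+m\,e^{(1+3\epsilon)(1+\epsilon)L(K_m)}\le e^{(1+5\epsilon)L(K_m)}\enspace.
\]
This completes the induction. Hence $K_m\to\infty$, and $|X_t|\to\infty$ by
\ref{T1}.
\end{proof}

The example of theorem~\ref{th:escape} satisfies every hypothesis of
\citet[Corollary~3]{chotard} except the bound in probability on the samples. The
two theorems together give the critical exponent.

\begin{corollary}
Fix $n\ge1$, $0<\sigma_-<\sigma_+$ and $p>0$. Consider the continuous positive
densities with $\liminf_{|x|\to\infty}(-\log g(x))/|x|^p>0$. For adaptive
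Metropolis algorithms with normal proposals, \ref{D1} and \ref{B2} imply
ergodicity on all these targets if and only if $p>n+2$.
\end{corollary}

\begin{proof}
If $p>n+2$, then $\lambda(\pi)=\infty$ and theorem~\ref{th:erg} applies. If
$p\le n+2$, the class contains the target of theorem~\ref{th:escape}.
\end{proof}

\section{Applications}\label{sec:appli}

\subsection{Projected Adaptive Metropolis Algorithms}

Let $\Pi$ clip the eigenvalues of a symmetric matrix to
$[\sigma_-^2,\sigma_+^2]$. It is the projection, in Frobenius norm, on the
convex set described by \ref{D1}. For $\theta_0$ in this set and deterministic
learning rates $\gamma_t\in(0,1]$, consider
\[
\theta_{t+1}=\Pi(\theta_t+\gamma_{t+1}\Xi_{t+1})\enspace.
\]
A projected form of the covariance adaptation of \citet{haario} is obtained with
a constant $a>0$ and
\[
\Xi_{t+1}=a(X_{t+1}-\mu_t)(X_{t+1}-\mu_t)^T-\theta_t\enspace,\qquad
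\mu_{t+1}=\mu_t+\gamma_{t+1}(X_{t+1}-\mu_t)\enspace.
\]
Tuning towards an acceptance rate $\alpha_*$ is obtained with
$\Xi_{t+1}=(\alpha(X_t,Y_t)-\alpha_*)\theta_t$, where $Y_t$ is the candidate.

\begin{proposition}
If the target satisfies \ref{D2} and $\gamma_t\to0$, however slowly, both
algorithms are ergodic.
\end{proposition}

\begin{proof}
Condition \ref{D1} holds, so $\sup_t\E|X_t|<\infty$ by theorem~\ref{th:erg}. The
same holds for $\mu_t$, which is a deterministic convex combination of $\mu_0$
and the samples. In both cases $(\Xi_t)_t$ is thus bounded in probability. In
Frobenius norm, $\|\theta_{t+1}-\theta_t\|\le\gamma_{t+1}\|\Xi_{t+1}\|$, which
gives \ref{B2}.
\end{proof}

\subsection{Parameters that are only Bounded in Probability}

In view of \ref{B1}, one could try to keep the lower bound in \ref{D1} and ask
only that $(\theta_t)_t$ be bounded in probability. No condition on the tails
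makes this sufficient.

\begin{proposition}
For every continuous positive target density and every starting point, there is
an adaptive Metropolis algorithm with $\theta_t\ge\Id$ and
$\Pr(\theta_t\ne\Id)\to0$ whose samples are not bounded in probability. Its
parameters are bounded in probability and satisfy \ref{B2}, but it is not
ergodic.
\end{proposition}

\begin{proof}
The run is divided into rounds $k=1,2,\dots$ of deterministic lengths. Round $k$
consists of a burn-in followed by $k$ windows, numbered $k,k-1,\dots,1$ in
chronological order. The burn-in uses $P_{\Id}$, and is long enough to bring the
law of the chain within $0.1$ of $\pi$ in total variation.

Choose radii $R_j$ and window lengths $T_j$ in the order
$R_1,T_1,\dots,R_k,T_k$. Take $R_j$ so large that, with probability at least
$0.9$, the norms of $T_1+\dots+T_{j-1}$ standard normal vectors add up to at
most $R_j-k$. Then take $T_j$ so large that, with probability at least $0.9$,
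one of the first $T_j$ states of the stationary $P_{\Id}$ chain lies in
$\{|x|\ge R_j\}$. This is possible by the ergodic theorem.

At the start of the round, draw $Z$ uniformly in $\{1,\dots,k\}$, independently
of the past. Use $\theta_t=\Id$, with one exception. From the first visit to
$\{|x|\ge R_Z\}$ during window $Z$ until the end of that window, use a multiple
of $\Id$ so large that each step moves with probability at most $0.1/T_Z$. This
can be done because the probability of moving from $x$ is at most
$(\det\theta)^{-1/2}/g(x)$.

At every time of the round, $\Pr(\theta_t\ne\Id)\le1/k$. Given $Z=j$, the visit
occurs with probability at least $0.8$. The chain then stays still until the end
of window $j$ with probability at least $0.9$. It travels at most $R_j-k$ during
the remaining windows with probability at least $0.9$. So the round ends with
$|X_t|\ge k$ with probability at least $0.6$.
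\end{proof}

\appendix
\section*{Appendix}

The following lemma is of a standard type. Its proof combines the
supermartingale of \citet{dfms} with a decomposition at the last visit to a set,
as in \citet{craiu}. See \citet{af} for closely related bounds.

\begin{lemma}\label{lem:tail}
Let $V_t\ge1$ be adapted to $(\F_t)_t$, with $V_0$ deterministic, and let
$A_t\in\F_t$. Suppose that, for constants $b,c>0$, we have $V_t\le b$ and
$\E(V_{t+1}\mid\F_t)\le b$ on $A_t$, while
$\E(V_{t+1}\mid\F_t)\le V_t-cV_t^{4/5}$ outside $A_t$. Then
$\sup_t\Pr(V_t>z)=O(z^{-4/5})$ as $z\to\infty$.
\end{lemma}

\begin{proof}
For $l\ge0$, the function $W_l(v):=(v^{1/5}+cl/5)^5$ is increasing and concave.
Outside $A_t$, Jensen's inequality and $(v-cv^{4/5})^{1/5}\le v^{1/5}-c/5$ give
\[
\E\bigl(W_{l+1}(V_{t+1})\mid\F_t\bigr)\le W_l(V_t)\enspace.
\]
For $0\le s\le t$ let $\Omega_{s,t}:=A_{s-1}\cap A_s^c\cap\dots\cap A_t^c$,
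where $A_{-1}$ is the sure event. Iterating the last inequality yields
\[
\E\bigl(W_{t-s}(V_t)\ind_{\Omega_{s,t}}\bigr)\le\E(V_s\ind_{A_{s-1}})
\le\max(b,V_0)\enspace.
\]
For $z>b$, the event $\{V_t>z\}$ is contained in the union of the
$\Omega_{s,t}$. By Markov's inequality,
\[
\Pr(V_t>z)\le\max(b,V_0)\sum_{l\ge0}(z^{1/5}+cl/5)^{-5}=O(z^{-4/5})\enspace.
\qedhere
\]
\end{proof}

\end{document}
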